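# On the Limits of Stability Criteria for Partially Perturbed Linear Systems with an Exact Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a finite linear system keeps a solution in an exact constraint set $C\times\mathbb R^k$ when prescribed coefficients are slightly perturbed and the others, possibly including right-hand sides, stay fixed. The answer depends on whether all linear images of $C$ are evenly convex. If they are not, then in suitable affine coordinates the question is hard for the universal theory of the reals, and it is coNP-hard with only ten inexact coefficients. If they are, a Slater-type condition settles it, in polynomial time when $C$ is a fixed semialgebraic set defined over $\mathbb Q$. In particular, stable consistency under errors in the nonzero data is polynomial for linear programs, but becomes $\forall\mathbb R$-complete with one binary variable or one three-dimensional second-order cone.

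**Key words** Stability, linear systems, partial perturbations, even convexity, computational complexity

## 1 Introduction

Let $X\subset\mathbb R^n$ be a nonempty set and let

$$\sigma=\{a_t'x\ge b_t,\ t\in W;\ a_t'x=b_t,\ t\in E\},$$

where $W\cap E=\emptyset$. The index set $T:=W\cup E$ is finite unless stated otherwise. We put $f_t(x):=a_t'x-b_t$ and $\hat x:=(x,-1)\in\mathbb R^{n+1}$.

A *pattern* $\mathcal P$ assigns to each $t$ the set $\mathcal P(t)\subset\{1,\dots,n+1\}$ of inexact components of $(a_t,b_t)$. A *$\mathcal P$-perturbation* replaces each $f_t$ with

$$\tilde f_t(x)=f_t(x)+\sum_{j\in\mathcal P(t)}e_{tj}\hat x_j,$$

and its *size* is $\sup|e_{tj}|$. Let $\rho$ be the infimum of the sizes of the $\mathcal P$-perturbations without solutions in $X$. We call $\sigma$ *$\mathcal P$-stably consistent* on $X$ if $\rho>0$. When only the right-hand sides are inexact, and all of them are, we say *RHS-stably consistent*.

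This model is due to Amaya and Goberna [3]. For $X=\mathbb R^n$, and for equations on $X=\mathbb R^n_+$, they proved that stable consistency, RHS-stable consistency and a Slater-type condition are equivalent. Their results cover the patterns with $n+1\in\mathcal P(t)$ for all $t$. They left the remaining patterns open, even in the *classical context* where $X=\mathbb R^n$, $E=\emptyset$ and $W$ may be infinite. These patterns include the *support pattern*, in which exactly the nonzero data are inexact, as happens with relative rounding errors.

We determine how far such criteria extend to arbitrary patterns. Fix a nonempty set $C\subset\mathbb R^d$ and consider the following decision problem.

> $\mathrm{SC}(C)$: given a finite system with rational data in $d+k$ variables and a pattern $\mathcal P$, is it $\mathcal P$-stably consistent on $C\times\mathbb R^k$?

A set is *evenly convex* if it is an intersection of open halfspaces (see [14] for this notion of Fenchel). We say that $C$ has *evenly convex projections*, or is *ECP*, if all its linear images are evenly convex. By a semialgebraic set we always mean one described by integer polynomials. The class $\forall\mathbb R$ consists of the complements of the problems reducible in polynomial time to the existential theory of the reals; it contains coNP.

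Our main result is a lower bound for every set $C$ that is not ECP: in suitable affine coordinates, $\mathrm{SC}(C)$ is $\forall\mathbb R$-hard (Proposition 4). It is matched by a Slater-type criterion, which is valid on all the sets $C\times\mathbb R^k$ exactly when $C$ is ECP, and which can then be checked in polynomial time if $C$ is semialgebraic (Propositions 1–3). In the classical context, finite systems are therefore tractable. One fixed sequence of additional inequalities in three variables makes the problem $\forall\mathbb R$-hard (Corollary 2).

The theory of [3] was continued in [2] and [9], and perturbations of the whole left-hand side are studied in [10]. Peña [19] and Lewis [15] treat structured perturbations of conic systems, but the property they preserve is surjectivity, that is, consistency for every right-hand side. For interval inequalities on $\mathbb R^n$, Rohn and Kreslová [22] proved that the realizations have a common solution if each of them is solvable. Proposition 2 identifies the exact sets for which the local form of this theorem holds.

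The NP-hardness results for interval equations [11, Chapter 2] concern errors of a given size. The complexity results for robust and parametric programs in [20] and [7] also start from a given uncertainty set or parametrization. Here the errors are independent and arbitrarily small. Bodirsky, Jonsson and von Oertzen [5] relate convexity to the complexity of unperturbed systems in which a nonlinear relation may occur many times. Here $C$ occurs once.

Section 2 collects three lemmas, Section 3 gives the criterion and its range of validity, and Section 4 proves the lower bounds.

## 2 Preliminaries

A *multiplier* for $\sigma$ is a vector $\lambda\in\mathbb R^T$ with $\lambda_t\ge0$ for $t\in W$. It is a *certificate* on $X$ if $\sum_t\lambda_tf_t(x)<0$ for all $x\in X$. A system with a certificate is inconsistent on $X$. The first lemma is close to the separation theorems of Klee [13].

**Lemma 1** *For a nonempty set $X$, the following statements are equivalent:*

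*(i) $X$ is ECP.*

*(ii) Every finite system of equations that is inconsistent on $X$ has a certificate.*

*(iii) Every finite system that is inconsistent on $X$ has a certificate.*

*Moreover, $C\times\mathbb R^k$ is ECP whenever $C$ is.*

**Proof:** An image $A(X)$ is evenly convex if and only if, for each $b\notin A(X)$, some $\lambda$ satisfies $\lambda'(Ax-b)<0$ on $X$. Thus (i) and (ii) are equivalent, and (iii) clearly implies (ii).

We deduce (iii) from (ii) by induction on $|W|$. Let $\sigma$ be inconsistent and let $s\in W$. If deleting constraint $s$ leaves an inconsistent system, the induction hypothesis applies. Otherwise some $\bar x\in X$ satisfies the other constraints, and $f_s(\bar x)<0$. Turning constraint $s$ into an equation preserves inconsistency, so the new system has a certificate $\lambda$. Then

$$\lambda_sf_s(\bar x)\le\sum_t\lambda_tf_t(\bar x)<0.$$

Hence $\lambda_s>0$, and $\lambda$ is a certificate for $\sigma$.

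Finally, let $Az+Bx=b$ be inconsistent on $C\times\mathbb R^k$, and let $Q$ be a matrix whose kernel is the range of $B$. Then $QAz=Qb$ is inconsistent on $C$. A certificate $\mu$ for this system gives the certificate $Q'\mu$ for the original one. $\square$

Polyhedra, compact convex sets and relatively open convex sets are ECP, since each of these classes consists of evenly convex sets and is preserved by linear maps.

The next lemma is a finite-dimensional form of Robinson's stability theorem [21]. Its proof uses the sign vectors of [3].

**Lemma 2** *For a nonempty convex set $Y$ and a finite system $\sigma$, the following statements are equivalent:*

*(i) No nonzero multiplier satisfies $\sum_t\lambda_tf_t\le0$ on $Y$.*

*(ii) $\sigma$ is RHS-stably consistent on $Y$.*

*(iii) $\sigma$ is $\mathcal P$-stably consistent on $Y$ for every $\mathcal P$.*

**Proof:** Statement (ii) says that the origin is interior to the convex set $f(Y)-(\mathbb R_+^W\times\{0\})$, where $f=(f_t)_{t\in T}$. By separation, this is equivalent to (i). Clearly (iii) implies (ii).

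Assume (ii). For each $\delta\in\{-1,1\}^T$ equal to $1$ on $W$, there is $x^\delta\in Y$ with $\delta_tf_t(x^\delta)>0$ for all $t$. These finitely many strict inequalities survive small perturbations. Choosing $\delta$ to match the signs of $\lambda$, we see that the perturbed system satisfies (i). It is therefore consistent. $\square$

We now extract an obstruction from the failure of ECP. Affine functions $\varphi_1,\dots,\varphi_m$, $m\ge2$, form a *critical family* for $C$ if the set

$$C_0:=\{z\in C\mid\varphi_i(z)\le0,\ i=3,\dots,m\}$$

has the following properties:

- **(C1)** No $z\in C_0$ satisfies both $\varphi_1(z)\le0$ and $\varphi_2(z)\le0$.
- **(C2)** For all $\alpha,\beta\ge0$, some $z\in C_0$ satisfies $\alpha\varphi_1(z)+\beta\varphi_2(z)\le0$.

**Lemma 3** *If a nonempty set $C$ is not ECP, then in suitable affine coordinates it has a critical family of linear forms with coefficients in $\{0,\pm1\}$. If $C$ is semialgebraic, the change of coordinates can be chosen with real algebraic coefficients, so that it preserves semialgebraic sets.*

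**Proof:** By Lemma 1, some system of equations is inconsistent on $C$ and has no certificate. It is solvable in $\mathbb R^d$, for otherwise a combination of its functions would be the constant $-1$. After translating and deleting redundant equations, it reads $\psi_1=\dots=\psi_r=0$, with linearly independent linear forms $\psi_i$. The family $\psi_1,\dots,\psi_r,-\sum_i\psi_i$ has three properties:

(a) the linear relations among its members form a space of dimension at most one;

(b) its members are not all nonpositive at any point of $C$;

(c) each nonnegative combination of its members is nonpositive somewhere on $C$.

Take a smallest family $\varphi_1,\dots,\varphi_m$ of linear forms with these properties. By (b) and (c), $m\ge2$, and (b) is (C1). If (C2) failed for some $(\alpha,\beta)\ne(0,0)$, replacing $\varphi_1,\varphi_2$ with $\alpha\varphi_1+\beta\varphi_2$ would give a smaller family satisfying (a)–(c). So (C2) holds for these pairs. In particular $C_0\ne\emptyset$, which settles the pair $(0,0)$.

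By (a), the forms become independent after removing at most one of them, and the removed form is a combination $\sum c_i\varphi_i$ of the others. Multiply $\varphi_i$ by $|c_i|$ whenever $c_i\neq0$. This preserves (C1) and (C2). Completing the independent forms to a coordinate system gives coefficients in $\{0,\pm1\}$.

Now fix these forms and let $C$ be semialgebraic. The invertible affine maps $L$ for which they are critical for $L(C)$ form a nonempty semialgebraic set, by quantifier elimination. Such a set has a point with algebraic coordinates. $\square$

We use two standard consequences of effective real algebraic geometry [4, Chapters 13 and 14]. Here $\operatorname{poly}(N)$ denotes a polynomial bound.

- **(F1)** Take a fixed first-order formula over the reals and replace some of its free variables with rationals of total bit size $N$. If no free variable remains, its truth can be decided in time $\operatorname{poly}(N)$. Otherwise, the set it defines is empty or has a point of norm at most $2^{\operatorname{poly}(N)}$. Passing to reciprocals, a positive number defined in this way is at least $2^{-\operatorname{poly}(N)}$.
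- **(F2)** An existential formula of size $N$ with one free variable is equivalent to a quantifier-free formula whose integer polynomials have degrees and bit sizes at most $2^{\operatorname{poly}(N)}$.

## 3 Stable consistency

For $S\subset T$ let

$$X_S:=\{x\in X\mid f_t(x)=0\text{ for }t\in S;\ \hat x_j=0\text{ for }t\in S,\ j\in\mathcal P(t)\}.$$

The points of $X_S$ satisfy every $\mathcal P$-perturbation of the constraints in $S$. We say that the *reduced Slater condition* holds if, for some $S$, the set $X_S$ is nonempty and the subsystem indexed by $T\setminus S$ is RHS-stably consistent on $X_S$. If $n+1\in\mathcal P(t)$ for all $t$, only $S=\emptyset$ is possible, and the condition is RHS-stable consistency.

A candidate for $S$ is found by a procedure modelled on facial reduction [6]. Let $\Lambda_S$ be the convex cone of multipliers of the subsystem $T\setminus S$ such that $\sum\lambda_tf_t\le0$ on $X_S$. Let $R(S)$ be the union of their supports. Starting from $S=\emptyset$, replace $S$ with $S\cup R(S)$ until $X_S=\emptyset$ or $R(S)=\emptyset$. This takes at most $|T|$ steps. Denote the final set by $S^*$.

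**Proposition 1** *If $X$ is ECP and $\sigma$ is finite, then for every pattern $\mathcal P$ the following statements are equivalent:*

*(i) $\sigma$ is $\mathcal P$-stably consistent on $X$.*

*(ii) The reduced Slater condition holds.*

*(iii) $X_{S^*}\ne\emptyset$.*

**Proof:** The sets $X_S$ are convex, so Lemma 2 gives (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i).

Assume $X_{S^*}=\emptyset$ and fix $\varepsilon>0$. We show by backward induction that, for each $S$ visited by the procedure, the subsystem $T\setminus S$ has a $\mathcal P$-perturbation of size at most $\varepsilon$ that is inconsistent on $X_S$. This is trivial for $S^*$, and for $S=\emptyset$ it shows that (i) fails.

Let $R=R(S)$, and let $\tilde f_t$, $t\notin S\cup R$, be such a perturbation for $S\cup R$. Together with the equations defining $X_{S\cup R}$, it forms a system inconsistent on $X$. Restricting a certificate from Lemma 1 to $X_S$, we obtain

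$$\sum_{t\notin S\cup R}\mu_t\tilde f_t(x)+\sum_{t\in R}\Big(\mu_tf_t(x)+\sum_{j\in\mathcal P(t)}\nu_{tj}\hat x_j\Big)<0\quad\text{on }X_S,\tag{1}$$

where $\mu_t\ge0$ for $t\in W\setminus(S\cup R)$.

A generic positive combination of suitable elements of $\Lambda_S$ gives $\lambda\in\Lambda_S$ with support exactly $R$. Adding $N\sum_{t\in R}\lambda_tf_t$, with $N>0$, preserves (1). For large $N$, each $\mu_t+N\lambda_t$ with $t\in R$ has the sign of $\lambda_t$, and

$$\tilde f_t(x):=f_t(x)+\sum_{j\in\mathcal P(t)}\frac{\nu_{tj}}{\mu_t+N\lambda_t}\,\hat x_j,\qquad t\in R,$$

is a perturbation of size at most $\varepsilon$. The new inequality is a certificate on $X_S$ for the perturbed subsystem $T\setminus S$. $\square$

**Example 1** Let $X=\mathbb R^2$ and $\sigma=\{x_1\ge0,\,-x_1\ge0,\,x_2\ge1\}$, which is not RHS-stably consistent. For the support pattern, $S^*=\{1,2\}$ and $X_{S^*}$ is the line $x_1=0$, so $\sigma$ is $\mathcal P$-stably consistent. If the coefficient of $x_2$ in the first constraint is also inexact, the procedure produces $\{0\}$ and then $\emptyset$, so stability is lost.

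The assumption of Proposition 1 cannot be weakened once free variables may be added.

**Proposition 2** *For a nonempty set $C\subset\mathbb R^d$, the following statements are equivalent:*

*(i) $C$ is ECP.*

*(ii) For all $k$, all finite systems and all patterns, $\mathcal P$-stable consistency on $C\times\mathbb R^k$ is equivalent to the reduced Slater condition.*

*(iii) Whenever a finite inequality system is $\mathcal P$-stably consistent on some $C\times\mathbb R^k$, one point of that set solves all its sufficiently small $\mathcal P$-perturbations.*

**Proof:** Lemma 1 and Proposition 1 give (i) $\Rightarrow$ (ii). For inequalities, the reduced Slater condition provides a point of $X_S$ with $f_t>0$ for all $t\notin S$. Hence (ii) $\Rightarrow$ (iii).

If (i) fails, take a critical family and consider, on $C\times\mathbb R^2$, the system

$$x_1\ge\varphi_1(z),\quad x_2\ge\varphi_2(z),\quad\varphi_i(z)\le0\ (i\ge3),\quad e_1x_1+e_2x_2\ge0.$$

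Only $e_1$ and $e_2$ are inexact, with nominal value zero. If some $e_i$ is positive, take $z\in C_0$ and make $x_i$ large. Otherwise apply (C2) to $(-e_1,-e_2)$ and put $x_i=\varphi_i(z)$. Thus every perturbation is consistent. A common solution of all small perturbations would have $x_1=x_2=0$, contrary to (C1). So (iii) fails. $\square$

**Proposition 3** *If $C$ is a fixed semialgebraic ECP set, then $\mathrm{SC}(C)$ is decidable in polynomial time.*

**Proof:** It suffices to perform one step of the procedure in polynomial time. Write $X_S=X\cap M$, where $M$ is given by rational linear equations, and let $\pi$ be the projection onto $\mathbb R^d$. Gaussian elimination detects whether $M=\emptyset$, and otherwise describes $\pi(M)$ by at most $d$ equations. By (F1) we can decide whether $C\cap\pi(M)$, and hence $X_S$, is empty. Assume it is not.

Let $M_0$ be the space of directions of $M$ annihilated by $\pi$. Compute a rational affine map $\gamma$ with $\gamma(z)\in M$ and $\pi(\gamma(z))=z$ for $z\in\pi(M)$. Then

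$$X_S=\gamma(C\cap\pi(M))+M_0.$$

Let $L\lambda\in\mathbb R^{d+1}$ be the coefficient vector of $\sum\lambda_t\,f_t\circ\gamma$. Let $Z$ be the closed convex cone of coefficient vectors of the affine functions that are nonpositive on $C\cap\pi(M)$. It is defined by a fixed formula with rational parameters of polynomial size.

A multiplier belongs to $\Lambda_S$ exactly when the linear part of $\sum\lambda_tf_t$ vanishes on $M_0$ and $L\lambda\in Z$. Imposing $\lambda_t=1$ or $\lambda_t=-1$, we reduce the computation of $R(S)$ to at most $2|T|$ questions of the following kind: does a given rational polyhedron $Q$ contain a point with $L\lambda\in Z$?

Let $N$ be the size of this question, and assume $Q\neq\emptyset$. The polyhedron $Q$ is generated by points and directions of size $\operatorname{poly}(N)$. By Carathéodory's theorem in $\mathbb R^{d+1}$, if a solution exists then there is one combining at most $d+2$ generators. By (F1), its weights can be taken at most $2^{\operatorname{poly}(N)}$. We may therefore intersect $Q$ with a box of polynomial bit size and assume that it is a nonempty polytope.

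The minimum of $\operatorname{dist}(L\lambda,Z)$ on $Q$ is attained in the convex hull of at most $d+2$ vertices. By (F1), it is zero or at least $2^{-\operatorname{poly}(N)}$. This function of $\lambda$ is convex and $\|L\|$-Lipschitz, and bisection with (F1) evaluates it in time polynomial in the required number of digits. The ellipsoid method, applied in the affine hull of $Q$, approximates the minimum of such a function within $2^{-\operatorname{poly}(N)}$ in polynomial time [12, Theorem 4.3.13]. This distinguishes the two cases. $\square$

The test just described does not use ECP. Together with Lemma 2, it shows that the instances with all right-hand sides inexact are polynomial for every fixed convex semialgebraic $C$. For these sets, the hardness below is caused by the exact right-hand sides.

## 4 Lower bounds

We encode quadratic systems

$$\Pi:\qquad \xi\in\mathbb R^r_+,\qquad B\xi=h,\qquad \xi_j=\xi_i^2\ \text{ for }(i,j)\in J,$$

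where $B\xi=0$ has no nonzero nonnegative solution. A critical family forces a proof of inconsistency to use two multipliers, which together assign a plane vector to each constraint. Since both multipliers must work for the same perturbation, certain plane vectors have to be parallel. Parallelism then performs multiplication, as in the von Staudt constructions underlying Mnëv's universality theorem [18].

Introduce symbols $p,q,u_1,\dots,u_r$ and, for each row $l$ of $B$, the formal relation

$$\sum_iB_{li}u_i-h_lq=0.\tag{2}$$

For each $(i,j)\in J$, introduce a new symbol $w$ and five pairs

$$(q,u_i),\quad(q,u_j),\quad(p,w),\quad(p+q,\ w+u_i),\quad(p+u_i,\ w+u_j).\tag{3}$$

For each such pair $(U,V)$, introduce two more symbols $g,\bar g$ and the relations

$$g-\bar g=0,\qquad g-\bar g-U=0,\qquad g-\bar g-V=0.\tag{4}$$

Let $H$ be the coefficient matrix of (2) and (4), with one row per symbol and one column per relation. We *mark* the coefficient of $g$ in the last two relations of (4), so that $10|J|$ entries are marked. For a matrix $\tilde H$ of the same format, define the cone

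$$\Gamma(\tilde H):=\{(y_p,y_q)\mid y\ge0,\ \tilde H'y=0\}\subset\mathbb R^2_+.$$

**Lemma 4** *(i) If $\Pi$ is solvable, arbitrarily small changes of the marked entries give $\Gamma(\tilde H)=\mathbb R_+^2$.*

*(ii) If $\Pi$ is unsolvable, $\Gamma(\tilde H)$ is contained in a ray for all sufficiently small changes of the nonzero entries of $H$.*

**Proof:** (i) Let $\xi$ solve $\Pi$. Assign the vectors $p=(1,0)$, $q=(0,1)$ and $u_i=\xi_iq$, and put $w=\xi_ip$ for the symbol belonging to $(i,j)$. Each pair in (3) satisfies $V=\tau U$ with $\tau\in\{\xi_i,\xi_j\}$.

Put $g=\bar g=NU$, with $N$ large, and change the two marked entries to $1+1/N$ and $1+\tau/N$. All relations then hold. The first and the second coordinates of the assigned vectors are nonnegative solutions of $\tilde H'y=0$. They show that $(1,0)$ and $(0,1)$ belong to $\Gamma(\tilde H)$.

(ii) Suppose that a sequence of matrices $\tilde H$ with the same zero entries as $H$ tends to $H$, and that no $\Gamma(\tilde H)$ lies in a ray. For each $\tilde H$, two solutions of $\tilde H'y=0$ assign vectors of $\mathbb R^2_+$ to the symbols, so that the perturbed relations hold and $p,q$ are linearly independent.

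Set $\xi_i:=\|u_i\|_1/\|q\|_1$. Adding the two coordinates in the perturbed relations (2) gives $\tilde B\xi=\tilde h$, where $(\tilde B,\tilde h)\to(B,h)$. The vectors $\xi$ are bounded, since otherwise normalizing and passing to a limit would give a nonzero nonnegative solution of $B\xi=0$.

The first perturbed relation in (4) makes $\bar g$ a multiple of $g$. The other two then make the perturbed sums $\tilde U$ and $\tilde V$ multiples of $g$. So $\tilde U$ and $\tilde V$ are linearly dependent. For the first three pairs in (3) this means

$$u_i=\xi_iq,\qquad u_j=\xi_jq,\qquad w=\omega p$$

for some $\omega$. In the basis $p,q$, the last two pairs give

$$\det\begin{pmatrix}\alpha_1&\alpha_2\\ \alpha_3\omega&\alpha_4\xi_i\end{pmatrix}=0,\qquad
\det\begin{pmatrix}\beta_1&\beta_2\xi_i\\ \beta_3\omega&\beta_4\xi_j\end{pmatrix}=0,$$

where all the coefficients $\alpha_l,\beta_l$ tend to $1$. Eliminating $\omega$, we get

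$$\xi_j=\frac{\alpha_1\alpha_4\beta_2\beta_3}{\alpha_2\alpha_3\beta_1\beta_4}\,\xi_i^2.$$

Any cluster point of the vectors $\xi$ therefore solves $\Pi$. $\square$

Given a critical family for $C$, let $\sigma_\Pi$ be the following system in $z\in C$ and free variables $x$:

$$(Hx)_p\ge\varphi_1(z),\quad(Hx)_q\ge\varphi_2(z),\quad(Hx)_v\ge0\ (v\ne p,q),\quad\varphi_i(z)\le0\ (i\ge3).\tag{5}$$

**Lemma 5** *Suppose that all marked entries are inexact, and that all inexact data of $\sigma_\Pi$ are nonzero entries of $H$. Then $\sigma_\Pi$ is $\mathcal P$-stably consistent if and only if $\Pi$ is unsolvable.*

**Proof:** Replace $H$ with $\tilde H$. By Farkas' lemma, a point $z\in C_0$ extends to a solution of (5) exactly when

$$\alpha\varphi_1(z)+\beta\varphi_2(z)\le0\quad\text{for all }(\alpha,\beta)\in\Gamma(\tilde H).$$

If $\Gamma(\tilde H)=\mathbb R^2_+$, no such point exists, by (C1). If $\Gamma(\tilde H)$ lies in a ray, one exists, by (C2). Now apply Lemma 4. $\square$

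**Proposition 4** *Let $C$ be a nonempty set that is not ECP, written in the coordinates of Lemma 3. Restrict $\mathrm{SC}(C)$ to inequality systems with data in $\{0,\pm1\}$. Then:*

*(i) The problem is $\forall\mathbb R$-hard.*

*(ii) It is coNP-hard even when only ten coefficients, lying in five inequalities, are inexact.*

**Proof:** Consider a system of squarings, linear equations and non-strict linear inequalities, with bounded integer data and variables confined to $[0,16]$. It can be put in the form $\Pi$ in polynomial time, with $B$ and $h$ having entries in $\{0,\pm1\}$. To do so, add slack variables, replace integer multiples with sums of copies, and replace constants with sums of variables equal to $1$. The upper bounds ensure the condition on $B$. By Lemma 5, it suffices to prove that solvability of such systems is hard.

(i) It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[1/2,2]$ [1, Theorem 7]. Rewrite $xy=1$ as $(x+y)^2=x^2+y^2+2$, and introduce variables for the sum and the three squares. All values lie in $[0,16]$, as required.

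(ii) We need NP-hardness with $|J|=1$. The following argument is a variant of Matsui's [16]. Start from the NP-complete exact cover problem $A\zeta=\mathbf 1$, $\zeta\in\{0,1\}^r$, where $A$ is a $0$–$1$ matrix. Keep $A\zeta=\mathbf 1$, let all variables range over $[0,1]$, put $\tau_0=s_0=0$, and impose

$$4\tau_i=\tau_{i-1}+3\zeta_i,\qquad m_i\ge\tau_{i-1}+\zeta_i-1,\qquad16s_i=s_{i-1}+6m_i+9\zeta_i$$

for $i=1,\dots,r$, together with the single squaring $s_r=\tau_r^2$.

A binary solution $\zeta$ extends by taking $m_i=\tau_{i-1}\zeta_i$ and $s_i=\tau_i^2$. Conversely, the two lower bounds on $m_i$ give $m_i\ge\zeta_i(\tau_{i-1}+\zeta_i-1)$. Hence

$$\begin{aligned}16(s_i-\tau_i^2)&=s_{i-1}-\tau_{i-1}^2+6(m_i-\tau_{i-1}\zeta_i)+9\zeta_i(1-\zeta_i)\\&\ge s_{i-1}-\tau_{i-1}^2+3\zeta_i(1-\zeta_i).\end{aligned}$$

Thus $s_r=\tau_r^2$ forces $\zeta$ to be binary. Taking only the marked entries as inexact completes the proof. $\square$

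The lower bound in (i) is exact for a large class of sets. The last step of the next proof is the method of [8] for removing an infinitesimal quantifier.

**Proposition 5** *If $C$ is a fixed finite union of convex semialgebraic sets, then $\mathrm{SC}(C)$ belongs to $\forall\mathbb R$.*

**Proof:** The projection onto $\mathbb R^d$ of the solution set of a perturbed system is described by finitely many inequalities $\sum_t\lambda_t\tilde f_t\ge0$, whose multipliers eliminate the free variables. By Helly's theorem, it misses a convex piece of $C$ if and only if some $d+1$ such inequalities have no solution in that piece. The latter is a fixed semialgebraic condition on their coefficients.

Consequently, the existence of an inconsistent perturbation of size at most $\varepsilon$ is expressed by an existential formula $\Phi(\varepsilon)$ of size polynomial in the input size $N$. If $0<\rho<\infty$, then $\rho$ is a root of one of the nonzero polynomials provided by (F2). Cauchy's root bound gives $\rho>\varepsilon_N:=2^{-2^{\operatorname{poly}(N)}}$.

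Thus $\rho=0$ if and only if $\Phi(\varepsilon_N)$ holds. Since $\varepsilon_N$ is obtained from $1/2$ by polynomially many squarings, this is an existential sentence of polynomial size. $\square$

**Corollary 1** *Let $C$ be a closed convex semialgebraic cone. If $C$ is polyhedral, $\mathrm{SC}(C)$ is decidable in polynomial time. Otherwise it is $\forall\mathbb R$-complete in suitable affine coordinates.*

**Proof:** An evenly convex cone containing the origin is closed. Indeed, if $\lambda'y<\lambda'b$ on the cone, then $\lambda'y\le0<\lambda'b$ on it. By Mirkil's theorem [17], a closed convex cone whose linear images are all closed is polyhedral. So $C$ is ECP exactly when it is polyhedral, and Propositions 3–5 apply. $\square$

The last corollary needs neither a change of coordinates nor a specially chosen pattern.

**Corollary 2** *For inequality systems with the support pattern, deciding stable consistency is*

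*(i) $\forall\mathbb R$-complete on $\{0,1\}\times\mathbb R^k$;*

*(ii) $\forall\mathbb R$-complete on $K\times\mathbb R^k$, where $K=\{z\in\mathbb R^3\mid z_1,z_3\ge0,\ z_2^2\le z_1z_3\}$;*

*(iii) $\forall\mathbb R$-hard on $\mathbb R^{3+k}$, for systems consisting of a finite input part and the fixed sequence*

$$l^2z_1-lz_2+z_3\ge0,\qquad l=1,2,\dots,\tag{6}$$

*whose nonzero coefficients are also inexact.*

**Proof:** The proof of Lemma 5 needs (C1) only for the nominal functions $\varphi_i$ and the nominal set $C_0$. It therefore applies to the support pattern, provided that (C2) survives small perturbations of the remaining nonzero data. We take $m=2$ in each case.

(i) Let $\varphi(z)=(3z-2,\ 1-3z)$. Its values at $0$ and $1$ are $(-2,1)$ and $(1,-2)$, so (C1) holds. Their sum has negative components, also after small perturbations, which gives (C2).

(ii) Let $\varphi(z)=(z_1,\ 1-z_2)$. On $K$, the inequality $z_1\le0$ forces $z_2=0$, which gives (C1). For (C2), take $z=0$ if $\beta=0$, and $z=(1,\tau,\tau^2)$ with $\tau$ large if $\beta>0$. These choices also work after small changes of the nonzero coefficients.

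(iii) Use the same $\varphi$, with the solution set of (6) as $C_0$. If $z_1\le0$, then (6) forces $z_2\le0$, so (C1) holds. After a perturbation of size at most $1/2$, the origin still solves (6). So does $(1,\tau,z_3)$ for every $\tau\ge0$ and all large $z_3$, because $l^2-\frac12-(l+\frac12)\tau$ is bounded below in $l$. Hence (C2) persists.

Membership in $\forall\mathbb R$ for (i) and (ii) follows from Proposition 5. $\square$

In these settings, a stably consistent system can also be doubly exponentially close to inconsistency.

**Example 2** Let $\Pi$ consist of the equations

$$\xi_i+\eta_i=1\ \ (0\le i\le r),\qquad \xi_0=\eta_0,\qquad \eta_r=1,\qquad\xi_{i+1}=\xi_i^2\ \ (0\le i<r)$$

in nonnegative variables. They force $\xi_r=2^{-2^r}$ and also $\xi_r=0$, so $\Pi$ is unsolvable. It becomes solvable when the right-hand side of $\eta_r=1$ is lowered by $2^{-2^r}$. This changes one nonzero entry of $H$ by the same amount, and Lemma 4(i) then applies. In each case of Corollary 2, the finite part of $\sigma_\Pi$ has $O(r)$ variables and inequalities, with integer data of modulus at most $3$, and yet

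$$0<\rho\le2^{-2^r}.$$
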